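\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mb}{\mathbf}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\beta}^*}
\newcommand{\bh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bt}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\sgns}{\boldsymbol{\eta}}
\newcommand{\exc}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Short Columns and Extreme Covariates:\\ Minimax Rates for XLASSO}
\author{Claude}
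\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
XLASSO is the Lasso fitted on the angles of the $k$ largest covariates of a sample in $\rset^d$. Cl\'emen\c con and Sabourin bounded its in-sample prediction error by a multiple of $\sqrt{\log(d)/k}$ plus a threshold bias. We show that this rate is not optimal when extremes are defined by an $\ell_p$ norm with $p<\infty$. Under the same assumptions, and with no condition on the design, a data-driven penalty achieves the rate $k^{-2/3}$ for $p\le2$ and $k^{-(p+2)/(2p+2)}$ for $2<p<\infty$. These rates do not involve the dimension, and the bias enters through its square. We then bound the excess risk under the limit distribution of extremes and prove a lower bound for all predictors. When the $\ell_1$ radius of the parameter set is at most the bound on the noise, the two match up to universal constants, for every $p\in[1,\infty]$, every dimension, every sample size and every speed of decay of the bias. We also obtain fast rates under a compatibility condition on the angular measure, and an adaptive choice of $k$.
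\end{abstract}

\section{Introduction}

Regression on extreme covariates aims to predict a target $Y$ when the input $\mb X\in\rset^d$ is larger than most, or all, of the training inputs. Under regular variation, the best prediction in the limit depends only on the angle $\theta(\mb X)=\mb X/\|\mb X\|$, and it can be learned from the $k$ observations of largest norm \citep{CHS25}. Since $k$ is a small fraction of the sample size $n$, regularization is needed even in moderate dimension.

For this purpose \citet{CS25} introduced XLASSO, an $\ell_1$-penalized least squares fit on the extreme angles. In a model which is asymptotically linear with parameter $\bs$ and noise bounded by $M$, their main result (Theorem~5.1 there) bounds the in-sample prediction error, with probability $1-\delta$, by a multiple of
\begin{equation}\label{eq:old}
\|\bs\|_1\Big\{M\sqrt{\log(4d/\delta)/k}+\bar b\Big\},
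\end{equation}
where $\bar b$ measures the departure from linearity above the threshold. This is the usual slow rate of the Lasso. They leave open fast rates, the estimation error, and the data-driven choice of $k$ and of the penalty (Remarks~5.2 and~5.3 there).

\medskip
\noindent{\bf Purpose \& contributions.}
The proof of \eqref{eq:old} uses only that the entries of the design matrix are bounded by one. More is true: its \emph{rows} are unit vectors of an $\ell_p$ norm, which for $p<\infty$ forces all but a few \emph{columns} to be short. We determine how much can be gained from this fact. Let $q=\max(p,2)$ and, for $R>0$,
\begin{equation}\label{eq:rho}
\rho_k(R)=\frac{M^2}{k}\min\big\{d,\;z\sqrt\Lambda\big\},\quad
z=\Big(\frac{R\sqrt k}{M}\Big)^{\frac q{q+1}},\quad
\Lambda=\min\Big\{q,\log\Big(e+\frac dz\Big)\Big\}.
\end{equation}
For $p\le2$, in particular for the sum norm and the Euclidean norm, $\rho_k(R)\le\sqrt2\,(M^2R/k)^{2/3}$ in any dimension. Our results are the following.
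\begin{enumerate}
\item Under the assumptions of \eqref{eq:old}, and with a penalty computed from the data and $M$ alone, the in-sample error of XLASSO is at most a multiple of
\[
\rho_k(\|\bs\|_1)+M^2\log(1/\delta)/k+\bar b^2
\]
(Theorem~\ref{theo:insample}). The penalty that leads to \eqref{eq:old} cannot achieve this.
\item The guarantee extends to the excess risk under the limit distribution of extremes. A compatibility condition on the angular measure gives in addition fast rates and a bound on the estimation error, as conjectured by Cl\'emen\c con and Sabourin (Theorem~\ref{theo:infinity}).
\item Suppose that $\|\bs\|_1\le R\le M$ and that the bias above the $(1-\tau)$-quantile is at most $B(\tau)$, for an arbitrary envelope $B$. Then the minimax excess risk is, up to universal constants,
\[
\min\Big\{R^2,\ \min_{1\le k\le n}\big[\rho_k(R)+B(k/n)^2\big]\Big\},
\]
and XLASSO attains it (Theorem~\ref{theo:minimax}). One can adapt to $B$ at an additive cost of order $M^2\log\log(k)/k$ (Proposition~\ref{prop:adapt}).
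\end{enumerate}
For instance, with the Euclidean norm and $B(\tau)=\tau$, the best choice of $k$ in \eqref{eq:old} gives $(\log(d)/n)^{1/3}$, whereas the minimax rate in high dimension is $n^{-1/2}$.

\medskip
\noindent{\bf Scope.}
The paper is theoretical, and numerical constants are not optimized. The noise bound $M$ is taken as known. The tuning for the risk at infinity also uses a bound $R$ on $\|\bs\|_1$, or on the compatibility constant. Theorems~\ref{theo:insample} and~\ref{theo:infinity} and the lower bound hold for all $R$ and $M$, but we claim a match up to universal constants only for $R\le M$.

\medskip
\noindent{\bf Related work.}
To our knowledge \eqref{eq:old} is the best available guarantee for XLASSO; see the review by \citet{EGS26}. \citet{CZ26} obtain the classical sparse rate, with $k$ in place of $n$, in a different model where the response is extreme and the design is well conditioned.

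Outside extreme value theory, minimax rates over $\ell_1$ balls are known for bounded or column-normalized designs \citep{Tsy03,RWY11}. They correspond to $p=\infty$ in \eqref{eq:rho}. The closest works to ours are \citet{vdGL13} and \citet{DHL17}, who show that a small penalty improves the slow rate when the design satisfies an entropy condition or lies close to a subspace of low dimension. For fixed $p<\infty$, our in-sample exponents can also be reached by combining Lemma~\ref{lem:columns} below with the entropy estimates of \citet{BP90} and the results of \citet{vdGL13}. We use a direct argument instead, which gives the sharp joint dependence on $d$ and $p$. It borrows from \citet{DHL17} the idea of projecting out a few columns, and its logarithmic weights are akin to those of \citet{BLT18}. The passage to the population risk uses offset symmetrization, in the manner of \citet{LRS15}. The lower bound relies on shattered subsets of the sphere. Such sets were studied by \citet{MS04} and \citet{MPR05}, and we claim no novelty for that ingredient. The choice of $k$ follows the intersection rule of \citet{GN97}, a variant of Lepski's method.

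\medskip
\noindent{\bf Outline.}
Section~\ref{sec:background} sets out the model. Sections~\ref{sec:insample} and~\ref{sec:infinity} treat the in-sample error and the risk at infinity. Section~\ref{sec:minimax} deals with optimality and adaptation, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Notations}
We fix $p\in[1,\infty]$ and write $\|\cdot\|$ for the $\ell_p$ norm of $\rset^d$, $\sphere$ for its unit sphere, and $q=\max(p,2)$. When $q=\infty$, we read $1/q$ as $0$, and $q/(q+1)$ and $q/(q+2)$ as $1$. The restriction of $\mb u$ to a set $J$ of coordinates is $\mb u_J$, and $\dist$ is the Euclidean distance. The letters $c,C$ denote positive universal constants, which may change from line to line. In particular they do not depend on $p$ or $d$. Throughout, $\delta\in(0,1/e]$ and $L=\log(1/\delta)\ge1$.

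\subsection{Asymptotic Linear Model and XLASSO}
We observe $n$ independent copies of $(\mb X,Y)$. The following assumption gathers the hypotheses under which \citet{CS25} prove \eqref{eq:old}.

\begin{assumption}[Asymptotic linear model]\label{as:linear}
The norm $\|\mb X\|$ has a continuous distribution, and
\[
Y=\theta(\mb X)^\top\bs+b(\mb X)+\sigma(\mb X)\varepsilon .
\]
The variable $\varepsilon$ is centered, independent of $\mb X$, and $|\varepsilon|\le1$. The function $b$ is bounded and $\bar b(t)=\sup_{\|\mb x\|>t}|b(\mb x)|\to0$ as $t\to\infty$. Finally $0<\sigma\le M$, and $\sup_{\|\mb x\|>t}|\sigma(\mb x)-\sigma_\theta(\theta(\mb x))|\to0$ for a continuous function $\sigma_\theta$ on $\sphere$.
\end{assumption}

Order the sample so that $\|\mb X_{(1)}\|\ge\dots\ge\|\mb X_{(n)}\|$ and fix $1\le k<n$. Let $\mb W\in\rset^{k\times d}$ have rows $\theta(\mb X_{(i)})^\top$, $i\le k$. Put $\mb y=(Y_{(i)})_{i\le k}$, $\mb e=\mb y-\mb W\bs$, and
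\[
|\mb u|_k^2=\frac1k\|\mb W\mb u\|_2^2,\qquad b_k^2=\frac1k\sum_{i\le k}b(\mb X_{(i)})^2,\qquad \nu=\frac{M^2}k .
\]
For $\lambda\ge0$, the XLASSO estimator $\bh_\lambda$ is any minimizer in
\[
V(\lambda)=\min_{\bb\in\rset^d}\ \frac1{2k}\|\mb y-\mb W\bb\|_2^2+\lambda\|\bb\|_1 ,
\]
and $\bh_\infty=0$. Its in-sample prediction error is $|\bh_\lambda-\bs|_k^2$.

\subsection{Elementary Properties of the Rate}
We write $\rho_k$ for $\rho_k(R)$ when $R$ is clear, and set $\rho_k(0)=0$. For integers $s\ge1$ define
\[
\Omega_s=s^{-1/q}\sqrt{\min\{q/2,\log(ed/s)\}}\quad\text{if } s<d,\qquad \Omega_s=0\quad\text{if } s\ge d .
\]

\begin{lemma}\label{lem:rho}
(i) The sequence $k\rho_k$ is nondecreasing. (ii) $\rho_k\ge\min(R^2,\nu)$. (iii) There is $s\le d$ such that $\nu s+R\sqrt\nu\,\Omega_s\le\nu+3\rho_k$.
\end{lemma}

\begin{proof}
The case $R=0$ is trivial. Claim (i) holds because $z\mapsto z^2\log(e+d/z)$ is increasing. Claim (ii) follows from $\Lambda\ge1$ and $R^2=\nu z^{2+2/q}$. For (iii), take $s=d$ if $d\le z\sqrt\Lambda$. Otherwise take $s=\lceil z\rceil\le d$. Since $\log(ed/z)\le2\log(e+d/z)$, we have $R\sqrt\nu\,\Omega_s\le\nu z\sqrt{2\Lambda}$, while $s\le1+z\sqrt\Lambda$.
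\end{proof}

\section{XLASSO: In-Sample Guarantees}\label{sec:insample}

Let $a_1\ge\dots\ge a_d$ be the ordered Euclidean norms of the columns of $\mb W/\sqrt k$. Our penalties are the observable quantities
\[
\lambda_s=6\sqrt\nu\,\widehat\Omega_s,\qquad \widehat\Omega_s=\max_{s<j\le d}a_j\sqrt{\log(ej/s)},
\]
with $\widehat\Omega_s=0$ for $s\ge d$. They ignore the $s$ longest columns and are nonincreasing in $s$. The norm enters the analysis through the next lemma.

\begin{lemma}[Angular designs have short columns]\label{lem:columns}
If the rows of $\mb W$ belong to $\sphere$, then $a_j\le j^{-1/q}$ for all $j$, and $\widehat\Omega_s\le\Omega_s$ for all $s$.
\end{lemma}

\begin{proof}
The claims are clear for $q=\infty$. Otherwise, Jensen's inequality ($q\ge2$) and $q\ge p$ give $\sum_ja_j^q\le k^{-1}\sum_{i,j}|W_{ij}|^q\le1$, hence $a_j\le j^{-1/q}$. For $x=j/s\in[1,d/s]$, the quantity $x^{-2/q}\log(ex)$ is at most $\log(ed/s)$. It is also at most $q/2$, because $1+\log x\le(q/2)(1+\log x^{2/q})\le(q/2)x^{2/q}$.
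\end{proof}

The second ingredient is a deterministic inequality of a standard kind. It does not require $\lambda$ to dominate $k^{-1}\|\mb W^\top\mb e\|_\infty$. Let $J$ be the support of $\bs$.

\begin{lemma}[Basic inequality]\label{lem:basic}
Suppose that $\lambda>0$ and that $k^{-1}\mb e^\top\mb W\mb u\le r|\mb u|_k+\frac\lambda2\|\mb u\|_1$ for all $\mb u\in\rset^d$. Then $\mb u=\bh_\lambda-\bs$ satisfies
\[
|\mb u|_k^2+\lambda\|\mb u\|_1\le r^2+4\lambda\min\{\|\bs\|_1,\|\mb u_J\|_1\}.
\]
\end{lemma}

\begin{proof}
The first-order condition gives $|\mb u|_k^2\le k^{-1}\mb e^\top\mb W\mb u+\lambda(\|\bs\|_1-\|\bh_\lambda\|_1)$. By the triangle inequality,
\[
\|\bs\|_1-\|\bh_\lambda\|_1\le2\min\{\|\bs\|_1,\|\mb u_J\|_1\}-\|\mb u\|_1 .
\]
It remains to use the hypothesis and $r|\mb u|_k\le(r^2+|\mb u|_k^2)/2$.
\end{proof}

The main step is to verify the hypothesis of Lemma~\ref{lem:basic} for the small penalties $\lambda_s$. Define $r_s>0$ by
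\[
r_s^2=18\nu(s+L)+2b_k^2 .
\]

\begin{proposition}[Localized deviations of the residuals]\label{prop:residual}
Under Assumption~\ref{as:linear}, with probability at least $1-\delta$, for all $s\ge1$ and all $\mb u\in\rset^d$,
\[
k^{-1}\mb e^\top\mb W\mb u\le r_s|\mb u|_k+\tfrac12\lambda_s\|\mb u\|_1 .
\]
\end{proposition}

The proof is in Appendix~\ref{ap:residual}. We can now state the improvement of \eqref{eq:old}.

\begin{theorem}[XLASSO: in-sample error]\label{theo:insample}
Under Assumption~\ref{as:linear}, both statements below hold with probability at least $1-\delta$.
\begin{enumerate}
\item For all $s\ge1$ and all $\lambda>0$ such that $\lambda\ge\lambda_s$,
\[
|\bh_\lambda-\bs|_k^2+\lambda\|\bh_\lambda-\bs\|_1\le4\lambda\|\bs\|_1+\frac{18M^2(s+L)}k+2b_k^2 .
\]
\item Let $\widehat s$ minimize $V(\lambda_s)+18M^2s/k$ over $1\le s\le d$, and let $\bh=\bh_{\lambda_{\widehat s}}$. Then
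\begin{align*}
|\bh-\bs|_k^2&\le\min_{s\le d}\Big\{6\lambda_s\|\bs\|_1+\frac{144M^2s}k\Big\}+\frac{72M^2L}k+8b_k^2\\
&\le432\Big\{\rho_k(\|\bs\|_1)+\frac{M^2L}k\Big\}+8b_k^2 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Proposition~\ref{prop:residual}. Statement~1 follows from Lemma~\ref{lem:basic}. For Statement~2, fix $s\le d$ and let $\mb u=\bh-\bs$. Bounding $V(\lambda_s)$ by the value of the objective at $\bs$, we obtain
\[
\tfrac12|\mb u|_k^2+\lambda_{\widehat s}\|\bh\|_1+18\nu\widehat s\le k^{-1}\mb e^\top\mb W\mb u+\lambda_s\|\bs\|_1+18\nu s .
\]
Apply Proposition~\ref{prop:residual} at the index $\max(s,\widehat s)$, where the penalty is at most $\min(\lambda_s,\lambda_{\widehat s})$. With $r|\mb u|_k\le r^2+|\mb u|_k^2/4$, this yields
\[
k^{-1}\mb e^\top\mb W\mb u\le\tfrac14|\mb u|_k^2+18\nu(s+\widehat s+L)+2b_k^2+\tfrac12\lambda_{\widehat s}\|\bh\|_1+\tfrac12\lambda_s\|\bs\|_1 .
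\]
The two displays give the first inequality. The second follows from Lemmas~\ref{lem:columns} and~\ref{lem:rho}(iii).
\end{proof}

Note that $b_k\le\bar b(t)$ whenever $\|\mb X_{(k)}\|>t$. Taking $s=1$ shows that Statement~2 is never worse than \eqref{eq:old}, up to a constant, once $\|\bs\|_1\ge M\sqrt{L/k}+\bar b$. Below that level the null predictor already satisfies \eqref{eq:old}. For $p\le2$, Statement~1 with $R=\|\bs\|_1>0$, $s=\lceil z\rceil$ and $\lambda=6M/\sqrt{sk}$ reads
\[
|\bh_\lambda-\bs|_k^2\le42\Big(\frac{M^2\|\bs\|_1}k\Big)^{2/3}+\frac{18M^2(1+L)}k+2b_k^2 .
\]

\begin{remark}[The penalty has to be lowered]
Let $0<\lambda\le2R$ and $m=\lceil\sqrt{2R/\lambda}\rceil\le d$. Let $\theta(\mb X)$ be uniform on the first $m$ canonical vectors and independent of $\|\mb X\|$. Take $b=0$, $\varepsilon=0$, and $\beta_j^*=(R/m)\mathbf 1\{j\le m\}$. By Chernoff's bound, with probability at least $1-me^{-k/(3m)}$ no row occurs more than $2k/m$ times in $\mb W$. Then $k^{-1}\|\mb W^\top\mb y\|_\infty\le2R/m^2\le\lambda$, so $\bh_\lambda=0$ and the error is $R^2/m^2\ge\lambda R/8$. Thus the order of \eqref{eq:old} is sharp for penalties of order $M\sqrt{\log(d)/k}$.
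\end{remark}

\section{XLASSO: Guarantees at Infinity}\label{sec:infinity}

The in-sample error says nothing about covariates beyond the range of the data. To study extrapolation we add the usual tail assumption.

\begin{assumption}[Regular variation]\label{as:rv}
The function $t\mapsto\PP(\|\mb X\|>t)$ is regularly varying, and the law $\Phi_t$ of $\theta(\mb X)$ given $\|\mb X\|>t$ converges weakly to a law $\Phi_\infty$ on $\sphere$.
\end{assumption}

The \emph{excess risk at infinity} of $f:\sphere\to\rset$ is
\[
\exc(f)=\int\big(f(\mb w)-\mb w^\top\bs\big)^2\,\Phi_\infty(\mathrm d\mb w).
\]
For continuous $f$, this is the amount by which $\lim_{t\to\infty}\EE[(Y-f\circ\theta(\mb X))^2\mid\|\mb X\|>t]$ exceeds its minimum. Let $\Sigma_t=\int\mb w\mb w^\top\Phi_t(\mathrm d\mb w)$ for $t\le\infty$. For a linear predictor we write $\exc(\bb)=(\bb-\bs)^\top\Sigma_\infty(\bb-\bs)$.

A second bias now appears, because a direction which matters in the limit may be rare at finite levels. We measure it by
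\[
D(t)=\sup_{t'\ge t}\ \sup_{\|\mb u\|_1\le1}\mb u^\top(\Sigma_\infty-2\Sigma_{t'})\mb u\ \ge0 .
\]
Since $\Sigma_t\to\Sigma_\infty$, the function $D$ decreases to zero. It vanishes for large $t$ if $\Sigma_\infty$ is invertible.

Let $t(\tau)$ be the $(1-\tau)$-quantile of $\|\mb X\|$, with $t(\tau)=0$ for $\tau\ge1$, and let $t_k=t(2(k+L)/n)$. For a large enough universal constant $C_0$, put
\begin{equation}\label{eq:Delta}
\Delta_k=C_0\min\bigg\{\min_{s\ge1}\Big(\frac{s+L}k+\frac{\Omega_s}{\sqrt k}\Big),\ \frac{\min\{q,\log(ed)\}\log^3(2k)+L}k\bigg\}.
\end{equation}

\begin{proposition}[From the sample to the angular measure]\label{prop:transfer}
Under Assumptions~\ref{as:linear} and~\ref{as:rv}, with probability at least $1-2\delta$, we have $b_k\le\bar b(t_k)$ and
\[
\mb u^\top\Sigma_\infty\mb u\le6|\mb u|_k^2+\{\Delta_k+D(t_k)\}\|\mb u\|_1^2\qquad\text{for all }\mb u\in\rset^d .
\]
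\end{proposition}

The proof is in Appendix~\ref{ap:transfer}. Given $R>0$, set $v_k=\rho_k(R)+M^2L/k$. The index $s$ of Lemma~\ref{lem:rho}(iii) satisfies
\begin{equation}\label{eq:key}
\lambda_sR+18\nu(s+L)\le54v_k .
\end{equation}
Using the same index in \eqref{eq:Delta}, we find that
\begin{equation}\label{eq:Deltasmall}
R^2\Delta_k\le3C_0v_k\qquad\text{if }R\le M .
\end{equation}

\begin{theorem}[XLASSO: excess risk at infinity]\label{theo:infinity}
Under Assumptions~\ref{as:linear} and~\ref{as:rv}, both statements below hold with probability at least $1-3\delta$.
\begin{enumerate}
\item If $\|\bs\|_1\le R$ and $\lambda R\ge54v_k+2\bar b(t_k)^2$, then
\[
\exc(\bh_\lambda)\le30\lambda R+25R^2\{\Delta_k+D(t_k)\}.
\]
For $R\le M$, the smallest such $\lambda$ gives
\[
\exc(\bh_\lambda)\le C\big\{\rho_k(R)+M^2L/k+\bar b(t_k)^2+R^2D(t_k)\big\}.
\]
\item Suppose that some $\Gamma\ge1$ satisfies the compatibility condition
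\begin{equation}\label{eq:compat}
\|\mb u_J\|_1^2\le\Gamma\,\mb u^\top\Sigma_\infty\mb u\qquad\text{whenever }\|\mb u\|_1\le5\|\mb u_J\|_1,
\end{equation}
and that $50\Gamma\{\Delta_k+D(t_k)\}\le1$. For all $s\ge1$ and $\lambda\ge\max(\lambda_s,r_s/\sqrt\Gamma)$,
\[
\exc(\bh_\lambda)\le C\Gamma\lambda^2,\qquad\|\bh_\lambda-\bs\|_1\le C\Gamma\lambda .
\]
For $s=\lceil\Gamma^{q/(q+2)}\rceil$, the smallest such $\lambda$ gives
\begin{equation}\label{eq:fast}
\exc(\bh_\lambda)\le C\Big\{\frac{M^2}k\Big(\min\{q,\log(ed)\}\,\Gamma^{\frac q{q+2}}+L\Big)+\bar b(t_k)^2\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Propositions~\ref{prop:residual} and~\ref{prop:transfer}, and let $\mb u=\bh_\lambda-\bs$.

1. By \eqref{eq:key}, there is $s$ with $\lambda\ge\lambda_s$ and $r_s^2\le\lambda R$. Lemma~\ref{lem:basic} gives $|\mb u|_k^2+\lambda\|\mb u\|_1\le5\lambda R$. Proposition~\ref{prop:transfer} and \eqref{eq:Deltasmall} conclude.

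2. Let $Q=|\mb u|_k^2+\lambda\|\mb u\|_1$, so that $Q\le r_s^2+4\lambda\|\mb u_J\|_1$ by Lemma~\ref{lem:basic}. If $\lambda\|\mb u_J\|_1\le r_s^2$, then $Q\le5\Gamma\lambda^2$. Otherwise $Q\le5\lambda\|\mb u_J\|_1$, so \eqref{eq:compat} applies, and Proposition~\ref{prop:transfer} gives
\[
\|\mb u_J\|_1^2\le6\Gamma|\mb u|_k^2+\tfrac12\|\mb u_J\|_1^2\le30\Gamma\lambda\|\mb u_J\|_1+\tfrac12\|\mb u_J\|_1^2 .
\]
Hence $\|\mb u_J\|_1\le60\Gamma\lambda$. In both cases $Q\le300\Gamma\lambda^2$, which bounds $\|\mb u\|_1$. A second use of Proposition~\ref{prop:transfer} gives $\exc(\bh_\lambda)\le3600\Gamma\lambda^2$. Finally \eqref{eq:fast} follows from Lemma~\ref{lem:columns}, since $\Gamma s^{-2/q}\le\Gamma^{q/(q+2)}$ and $s\le2\Gamma^{q/(q+2)}$.
\end{proof}

\begin{remark}[Fast rates]
The smallest $\Gamma$ in \eqref{eq:compat} is $|J|$ divided by the squared compatibility constant of $\Sigma_\infty$. For a design with entries bounded by one, the classical fast rate is $M^2\Gamma\log(d)/k$. For $p\le2$, \eqref{eq:fast} replaces it by $M^2\sqrt\Gamma/k$. The exponent of $\Gamma$ in \eqref{eq:fast} cannot be lowered; see the end of Appendix~\ref{ap:minimax}.
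\end{remark}

\section{Minimax Optimality and Choice of the Threshold}\label{sec:minimax}

Let $B:(0,1]\to[0,\infty]$ be nondecreasing, with $B(\tau)\to0$ as $\tau\to0$. Denote by $\mathcal P(R,M,B)$ the set of models which satisfy Assumptions~\ref{as:linear} and~\ref{as:rv}, with $\|\bs\|_1\le R$ and
\[
\bar b(t(\tau))^2+R^2D(t(\tau))\le B(\tau)^2\qquad\text{for all }\tau\in(0,1].
\]
No regularity of $B$ is assumed. Define
\[
\rho^*=\min\Big\{R^2,\ M^2,\ \min_{1\le k\le n}\big[\rho_k(R)+B(k/n)^2\big]\Big\}.
\]

\begin{theorem}[Minimax rate]\label{theo:minimax}
Let $p\in[1,\infty]$, $d\ge1$, $n\ge2$ and $R,M>0$.
\begin{enumerate}
\item For every predictor $\widehat f:\sphere\to\rset$ built from the $n$ observations, linear or not, there is a model in $\mathcal P(R,M,B)$ under which $\exc(\widehat f)\ge c\rho^*$ with probability at least $1/4$.
\item If $R\le M$, there are $k$ and $\lambda\in(0,\infty]$, depending only on $(n,d,p,R,M,B,\delta)$, such that under every model in $\mathcal P(R,M,B)$, $\exc(\bh_\lambda)\le CL\rho^*$ with probability at least $1-3\delta$.
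\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:minimax}. The lower bound covers procedures that use the whole sample. Discarding the bulk of the data therefore costs at most a constant factor.

\begin{remark}[Polynomial bias]\label{rem:poly}
Let $R=M=1$, $B(\tau)=\tau^\gamma$ and $d\ge\sqrt n$, with $\gamma>0$ and $p<\infty$ fixed. Then $\rho_k$ is of order $k^{-\alpha}$ with $\alpha=(q+2)/(2q+2)$, and $\rho^*$ is of order $n^{-2\gamma\alpha/(2\gamma+\alpha)}$. For $p\le2$ this is $n^{-2\gamma/(3\gamma+1)}$. Optimizing \eqref{eq:old} over $k$ gives $(\log(d)/n)^{\gamma/(2\gamma+1)}$.
\end{remark}

\begin{remark}[Large radius]
For $R>M$, the bound of Theorem~\ref{theo:infinity} has the extra term $R^2\Delta_k$. By the second expression in \eqref{eq:Delta}, this term is $o(\rho_k)$ as $k\to\infty$ if $p<\infty$ and $\delta$ are fixed, $d\ge z$, and $R/M\le k^\kappa$ for some $\kappa<q/(2q+4)$.
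\end{remark}

The envelope $B$ is unknown in practice, and our last result does without it. Let $\mathcal K$ be the set of integers $k=2^j<n$, $j\ge0$. For such $k$, define $v_k$ and $t_k$ as before, with $L$ replaced by $L_k=\log\{2(j+1)^2/\delta\}$. Let $\bh^{(k)}$ be XLASSO on $k$ extremes with penalty $54v_k/R$, and consider the convex sets
\[
\mathcal C_k=\big\{\bb:\ \|\bb\|_1\le R,\ |\bb-\bh^{(k)}|_k^2\le272v_k\big\}.
\]
Let $\bt$ be a point of the last nonempty set among $\mathcal C_1$, $\mathcal C_1\cap\mathcal C_2$, $\mathcal C_1\cap\mathcal C_2\cap\mathcal C_4,\dots$, and let $\bt=0$ if $\mathcal C_1$ is empty.

\begin{proposition}[Adaptive threshold]\label{prop:adapt}
Let Assumptions~\ref{as:linear} and~\ref{as:rv} hold with $\|\bs\|_1\le R\le M$. With probability at least $1-3\delta$,
\[
\exc(\bt)\le C\min_{k\in\mathcal K}\big\{\rho_k(R)+M^2L_k/k+\bar b(t_k)^2+R^2D(t_k)\big\}.
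\]
\end{proposition}

The proof is in Appendix~\ref{ap:adapt}. In the setting of Remark~\ref{rem:poly} the term $L_k/k$ is negligible, so $\bt$ attains the minimax rate for all $\gamma>0$ at once, with no logarithmic loss.

\section{Conclusion}\label{sec:conclusion}

The norm used to define extremes determines the difficulty of $\ell_1$-regularized regression on their angles. The classical slow rate describes the supremum norm. For every other $\ell_p$ norm, XLASSO with a smaller penalty converges polynomially faster, at a rate free of the dimension, and no method does better in the worst case. The exact minimax risk for $R$ much larger than $M$ remains open, as do guarantees for cross-validation and for covariates standardized by ranks.

\appendix

\section{Proof of Proposition~\ref{prop:residual}}\label{ap:residual}

We use two classical Gaussian inequalities.
\begin{itemize}
\item \citep{Sid67} For a centered Gaussian vector $(G_j)$ and $x\ge0$, $\PP(\max_j|G_j|\le x)\ge\prod_j\PP(|G_j|\le x)$.
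\item \citep{Mau91} For a standard Gaussian vector $\mb g$ in a Euclidean space and a Borel set $A$, $\EE\exp\{\dist(\mb g,A)^2/4\}\le1/\PP(\mb g\in A)$.
\end{itemize}
The usual analysis of the Lasso requires the noise to lie in a certain polytope. For small penalties it typically does not, but the next lemma shows that it lies close to it.

\begin{lemma}[Distance of the noise to the dual polytope]\label{lem:distance}
Let $\mb W\in\rset^{k\times d}$ be deterministic, and let $\bxi$ have independent centered entries in $[-M,M]$. For $s\ge1$ let
\[
K_s=\big\{\mb v\in\rset^k:\ k^{-1/2}\|\mb W^\top\mb v\|_\infty\le\sqrt{2\pi}\,M\widehat\Omega_s\big\},\qquad d_s=\dist(\bxi,K_s).
\]
Then $\EE\exp\{d_s^2/(2\pi M^2)\}\le2^s$, and for all $\mb u\in\rset^d$,
\begin{equation}\label{eq:split}
k^{-1}\bxi^\top\mb W\mb u\le k^{-1/2}\big\{d_s|\mb u|_k+\sqrt{2\pi}\,M\widehat\Omega_s\|\mb u\|_1\big\}.
\end{equation}
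\end{lemma}

\begin{proof}
For \eqref{eq:split}, write $\bxi=(\bxi-\mb v)+\mb v$, where $\mb v$ is the point of $K_s$ nearest to $\bxi$. Apply the Cauchy--Schwarz inequality to the first part and H\"older's inequality to the second.

Let $\sgns$ be a vector of independent uniform signs and let $\mb g$ be standard Gaussian in $\rset^k$. For every convex $\Psi:\rset^k\to\rset_+$,
\[
\EE\Psi(\bxi)\le\EE\Psi(M\sgns)\le\EE\Psi(M\sqrt{\pi/2}\,\mb g).
\]
The first inequality follows by bounding $\Psi$ by its chord on $[-M,M]$, one coordinate at a time. The second is Jensen's inequality conditionally on the signs of $\mb g$. We take $\Psi=\exp\{\dist(\cdot,K_s)^2/(2\pi M^2)\}$, which is convex because $K_s$ is. After rescaling, it remains to show that
\[
\EE\exp\{\dist(\mb g,K)^2/4\}\le2^s,\qquad K=\big\{\mb v:\ \max_j|\mb c_j^\top\mb v|\le2\widehat\Omega_s\big\},
\]
where $\mb c_1,\dots,\mb c_d$ are the columns of $\mb W/\sqrt k$, ordered so that $\|\mb c_j\|_2=a_j$.

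Let $F$ be the span of the $\mb c_j$ with $j\le\min(s,d)$. Let $\mb g'$ and $\mb g''$ be the projections of $\mb g$ on $F$ and $F^\perp$; they are independent. With $A=K\cap F^\perp$,
\[
\dist(\mb g,K)^2\le\|\mb g'\|_2^2+\dist(\mb g'',A)^2,\qquad\EE\exp(\|\mb g'\|_2^2/4)\le2^{s/2}.
\]
For $j\le s$, or if $a_j=0$, we have $\mb c_j^\top\mb g''=0$. For the other indices, $\mb c_j^\top\mb g''$ is centered Gaussian with variance at most $a_j^2$, so that
\[
\pi_j:=\PP(|\mb c_j^\top\mb g''|>2\widehat\Omega_s)\le\exp(-2\widehat\Omega_s^2/a_j^2)\le\Big(\frac s{ej}\Big)^2 .
\]
Thus $\pi_j\le e^{-2}$ and $\sum_{j>s}\pi_j\le se^{-2}$. By \v Sid\'ak's inequality,
\[
-\log\PP(\mb g''\in A)\le\sum_{j>s}\frac{\pi_j}{1-\pi_j}\le\frac s{e^2-1}\le\frac s2\log2 .
\]
Maurey's inequality in $F^\perp$ gives $\EE\exp\{\dist(\mb g'',A)^2/4\}\le2^{s/2}$, which completes the proof.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:residual}.}
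Condition on $\mb X_1,\dots,\mb X_n$. The ordering is then fixed, so the variables $\xi_i=\sigma(\mb X_{(i)})\varepsilon_{(i)}$ are independent, centered and bounded by $M$. By Lemma~\ref{lem:distance} and Markov's inequality, $d_s^2>2\pi M^2(s\log4+L)$ has probability at most $2^{-s}\delta$. Since $2\pi\log4<9$, with probability at least $1-\delta$ we have $d_s\le3M\sqrt{s+L}$ for all $s\ge1$. Moreover $k^{-1}(\mb e-\bxi)^\top\mb W\mb u\le b_k|\mb u|_k$. The result follows from \eqref{eq:split}, because $\sqrt{2\pi}\le3$ and $b_k+3\sqrt{\nu(s+L)}\le r_s$. \qed

\section{Proof of Proposition~\ref{prop:transfer}}\label{ap:transfer}

\begin{lemma}[Lower bound on empirical second moments]\label{lem:iso}
Let the rows $\mb w_1,\dots,\mb w_k$ of $\mb W$ be independent and identically distributed on $\sphere$, with $\Sigma=\EE\,\mb w_1\mb w_1^\top$. With probability at least $1-\delta$,
\[
Z:=\sup_{\|\mb u\|_1\le1}\big\{\mb u^\top\Sigma\mb u-3|\mb u|_k^2\big\}\le\Delta_k/2 .
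\]
\end{lemma}

\begin{proof}
The terms in \eqref{eq:Delta} are deterministic, so it is enough to prove the bound for each of them separately. All suprema are over $\|\mb u\|_1\le1$.

\emph{First term.} Fix $s$ and let $\kappa=k/(16\pi)$. Write $f_i=\mb w_i^\top\mb u\in[-1,1]$, and let $f_i'$ be the same quantity for an independent copy of the sample. We have
\[
f_i'^2-3f_i^2=2(f_i'^2-f_i^2)-(f_i'^2+f_i^2).
\]
Apply Jensen's inequality, then exchange $\mb w_i$ and its copy according to independent signs $\eta_i$, and finally use the Cauchy--Schwarz inequality. This gives
\begin{align*}
\EE e^{\kappa Z}&\le\EE\exp\Big(\frac\kappa k\sup\sum_i\big\{2\eta_i(f_i'^2-f_i^2)-(f_i'^2+f_i^2)\big\}\Big)\\
&\le\EE\exp\Big(\frac{2\kappa}k\sup\sum_i\big\{2\eta_if_i^2-f_i^2\big\}\Big).
\end{align*}
We use the contraction principle in its one-variable form \citep[proof of Theorem~4.12]{LT91}. It states that if $T\subset\rset^2$ is bounded, $G$ is convex and nondecreasing, and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then
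\[
\EE\,G\Big(\sup_{(x,y)\in T}\{x+\eta\varphi(y)\}\Big)\le\EE\,G\Big(\sup_{(x,y)\in T}\{x+\eta y\}\Big).
\]
The map $y\mapsto2y^2$ is $4$-Lipschitz on $[-1,1]$. Conditionally on $\mb W$, we may therefore replace $2\eta_if_i^2$ by $4\eta_if_i$, one index at a time, leaving the terms $-f_i^2$ unchanged. By Lemma~\ref{lem:columns} and \eqref{eq:split} with $\bxi=\sgns$ and $M=1$,
\[
\sup\big\{4k^{-1}\sgns^\top\mb W\mb u-|\mb u|_k^2\big\}\le\frac{4d_s^2}k+\frac{4\sqrt{2\pi}\,\Omega_s}{\sqrt k}.
\]
Since $8\kappa/k=1/(2\pi)$, Lemma~\ref{lem:distance} yields $\EE e^{\kappa Z}\le2^s\exp(8\kappa\sqrt{2\pi}\,\Omega_s/\sqrt k)$. By Markov's inequality, with probability at least $1-\delta$,
\[
Z\le8\sqrt{2\pi}\,\Omega_s/\sqrt k+16\pi(s+L)/k .
\]

\emph{Second term.} We may assume $k\ge2$, as $Z\le1$. Theorem~1 of \citet{SST10}, for the loss $y\mapsto y^2$, implies the following. Let $\mathcal F$ be a class of functions bounded by one, and let
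\[
\mathfrak R_k=\sup_{\mb w_1,\dots,\mb w_k}\EE\sup_{f\in\mathcal F}\Big|\frac1k\sum_i\eta_if(\mb w_i)\Big| .
\]
Then, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
\[
\EE f(\mb w_1)^2\le\frac2k\sum_if(\mb w_i)^2+C\Big(\mathfrak R_k^2\log^3k+\frac Lk\Big).
\]
Take $\mathcal F=\{\mb w\mapsto\mb w^\top\mb u:\|\mb u\|_1\le1\}$. Lemma~\ref{lem:distance} with $s=1$ and $M=1$ gives $\EE d_1\le C$. Since $|\mb u|_k\le1$, \eqref{eq:split} shows that $\mathfrak R_k^2\le C\min\{q,\log(ed)\}/k$, as required.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:transfer}.}
Let $T=\|\mb X_{(k+1)}\|$ and $\tau=2(k+L)/n$. If $\tau\ge1$, then $T>0=t_k$ almost surely. Otherwise the number $N$ of norms exceeding $t_k$ is binomial with parameters $(n,\tau)$, and
\[
\PP(T\le t_k)=\PP(N\le k)\le e^k\,\EE e^{-N}\le\exp\{k-(1-e^{-1})n\tau\}\le\delta .
\]
The law of $\|\mb X\|$ is continuous. Hence, given $T$, the $k$ largest observations taken in random order are independent, and their angles have law $\Phi_T$. By Lemma~\ref{lem:iso} and homogeneity, with probability at least $1-\delta$,
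\[
\mb u^\top\Sigma_T\mb u\le3|\mb u|_k^2+\tfrac12\Delta_k\|\mb u\|_1^2\qquad\text{for all }\mb u .
\]
On the event $T>t_k$ we also have $b_k\le\bar b(t_k)$ and $\mb u^\top\Sigma_\infty\mb u\le2\mb u^\top\Sigma_T\mb u+D(t_k)\|\mb u\|_1^2$. \qed

\section{Proof of Theorem~\ref{theo:minimax}}\label{ap:minimax}

Say that $\mb w_1,\dots,\mb w_N\in\sphere$ are \emph{shattered at scale} $h>0$ if for each $\omega\in\{-1,1\}^N$ there is $\bb_\omega$ with $\|\bb_\omega\|_1\le R$ and $\mb w_l^\top\bb_\omega=h\omega_l$ for all $l$. They are then shattered at every smaller scale. The compact convex set $\{(\mb w_l^\top\bb)_{l\le N}:\|\bb\|_1\le R\}$ has support function $\mb x\mapsto R\|\sum_lx_l\mb w_l\|_\infty$. A sufficient condition for shattering is therefore
\begin{equation}\label{eq:dual}
R\,\Big\|\sum_lx_l\mb w_l\Big\|_\infty\ge h\|\mb x\|_1\qquad\text{for all }\mb x\in\rset^N .
\end{equation}

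\begin{lemma}[Shattered angles]\label{lem:shatter}
There is a universal $c_1\in(0,1]$ with the following property. For every $k\ge1$, some $N\ge1$ points of $\sphere$ are shattered at a scale $h_0$ such that
\[
\min(h_0^2,N\nu)\ge c_1\min(R^2,\rho_k).
\]
\end{lemma}

\begin{proof}
We use two constructions in $\rset^m$, $m\le d$, padded with zeros.

\emph{(a) If $m$ is a power of two, $m$ points are shattered at scale $Rm^{-1/2-1/q}$.} For $p\le2$, take the canonical vectors and use $\|\mb x\|_\infty\ge\|\mb x\|_1/m$. For $p>2$, take the rows of $m^{-1/p}H$, where $H$ is a Hadamard matrix, and use $\|H^\top\mb x\|_\infty\ge\|\mb x\|_2\ge\|\mb x\|_1/\sqrt m$.

\emph{(b) If $m=64s2^\ell$ for integers $s,\ell\ge1$, then $s\ell$ points are shattered at scale $Rm^{-1/p}/(4\sqrt s)$.} We need a Kashin-type sign matrix $A\in\{-1,1\}^{64s\times s}$, namely one with
\begin{equation}\label{eq:kashin}
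\|A\mb x\|_1/(64s)\ge\|\mb x\|_2/4\qquad\text{for all }\mb x\in\rset^s .
\end{equation}
Draw $A$ uniformly at random. For a Euclidean unit vector $\mb x$, the left side has mean at least $1/2$ by Khintchine's inequality. By symmetrization and contraction, its largest downward deviation over unit vectors has mean at most $2\sqrt{s/(64s)}=1/4$. So some $A$ satisfies \eqref{eq:kashin}.

Index the coordinates by $(l,\zeta)\in\{1,\dots,64s\}\times\{-1,1\}^\ell$ and the points by $(i,j)\in\{1,\dots,s\}\times\{1,\dots,\ell\}$. Set $\mb w_{ij}(l,\zeta)=m^{-1/p}A_{li}\zeta_j$, so that $\mb w_{ij}\in\sphere$. Given $\mb x=(x_{ij})$ with columns $\mb x_j\in\rset^s$, we maximize over $\zeta$ and then average over $l$:
\[
m^{1/p}\Big\|\sum_{i,j}x_{ij}\mb w_{ij}\Big\|_\infty=\max_l\sum_j|(A\mb x_j)_l|\ge\sum_j\frac{\|\mb x_j\|_2}4\ge\frac{\sum_{i,j}|x_{ij}|}{4\sqrt s}.
\]
This is \eqref{eq:dual}.

We now distinguish three cases, with $z$ and $\Lambda$ as in \eqref{eq:rho}. Recall that $R^2=\nu z^{2+2/q}$.

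If $z\le1$, use (a) with $m=1$. Then $h_0^2=R^2\le\nu$.

If $z>1$ and $\Lambda\le20$, use (a) with the largest power of two $m\le\min(d,z)$. Then $h_0^2\ge\nu z\ge\nu m\ge\rho_k/(2\sqrt{20})$.

If $z>1$ and $\Lambda>20$, then $p=q\ge\Lambda$. Use (b) with $\ell=\lfloor\Lambda\rfloor$ and $s=\lceil z/\sqrt\Lambda\rceil\le2z$. This is allowed, because
\[
m\le128\,z2^\Lambda\le ze^\Lambda/2\le z(e^\Lambda-e)\le d .
\]
We have $N\nu=s\ell\nu\ge\nu z\sqrt\Lambda/2\ge\rho_k/2$. Also $(64\cdot2^\ell)^{1/q}\le4$, so $h_0^2\ge R^2s^{-1-2/q}/256$. If $s=1$, the right side is $R^2/256$. If $s\ge2$, then $s\le2z/\sqrt\Lambda$, and $R^2s^{-1-2/q}\ge\nu z\sqrt\Lambda/4\ge\rho_k/4$.
\end{proof}

The next lemma is Assouad's argument. The bias function cancels the signal below a given quantile. We use the Hellinger distance because the noise has bounded support.

\begin{lemma}[Hiding the signal in the bulk]\label{lem:assouad}
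Let $N$ points be shattered at scale $h$, and let $\tau_0\in(0,1]$ satisfy $16\pi^2n\tau_0h^2\le NM^2$. For every predictor $\widehat f$, there is a model under which $\PP(\exc(\widehat f)\ge h^2/6)\ge1/4$, and which satisfies Assumptions~\ref{as:linear} and~\ref{as:rv} with
\[
\|\bs\|_1\le R,\qquad D\equiv0,\qquad\bar b(t(\tau))\le h\,\mathbf 1\{\tau>\tau_0\}\quad\text{for }\tau\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $\PP(\|\mb X\|>t)=1/t$ for $t\ge1$, and let $\theta(\mb X)$ be uniform on the $N$ points and independent of $\|\mb X\|$. Let $\sigma\equiv M$, and let $\varepsilon$ have density $\psi^2$, where $\psi(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$. For $\omega\in\{-1,1\}^N$, define the model $P_\omega$ by $\bs=\bb_\omega$ and
\[
b(\mb x)=-h\omega_l\quad\text{if }\theta(\mb x)=\mb w_l\text{ and }1\le\|\mb x\|<1/\tau_0,\qquad b(\mb x)=0\quad\text{otherwise}.
\]
These models satisfy the stated constraints. When $\theta(\mb X)=\mb w_l$, we have $Y=h\omega_l\mathbf 1\{\|\mb X\|\ge1/\tau_0\}+M\varepsilon$.

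For any $a\in\rset$, $\int\{\psi(y-a)-\psi(y)\}^2\mathrm dy\le a^2\int\psi'^2=\pi^2a^2/4$. If $\omega$ and $\omega'$ differ in one coordinate, we take $a=2h/M$ and obtain
\[
\int\big(\sqrt{\mathrm dP_\omega}-\sqrt{\mathrm dP_{\omega'}}\big)^2\le\frac{\tau_0}N\,\frac{\pi^2h^2}{M^2}\le\frac1{16n}.
\]
This squared Hellinger distance is subadditive over products, and its square root dominates the total variation distance. The laws of the two samples are thus within $1/4$ in total variation.

Let $U$ be the fraction of indices $l$ with $\omega_l\widehat f(\mb w_l)\le0$, so that $\exc(\widehat f)\ge h^2U$. With $\omega$ drawn uniformly, the two-point testing bound for each coordinate gives $\EE U\ge(1-1/4)/2=3/8$. Since $U\le1$, it follows that $\PP(U\ge1/6)\ge1/4$. The same then holds for at least one fixed $\omega$.
\end{proof}

\paragraph{Proof of Theorem~\ref{theo:minimax}.}
{\bf 1.} Let $h^2=c_1\rho^*/(64\pi^2)$, $\tau_0=\sup\{\tau\in(0,1]:B(\tau)<h\}>0$ and $k=\lceil n\tau_0\rceil$. We claim that $\rho^*\le4\rho_k$. If $k=1$, this follows from Lemma~\ref{lem:rho}(ii). If $k\ge2$, then $B((k-1)/n)<h$, and Lemma~\ref{lem:rho}(i) gives
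\[
\rho^*\le\rho_{k-1}+h^2\le2\rho_k+\rho^*/2,
\]
which proves the claim. With $N$ and $h_0$ from Lemma~\ref{lem:shatter}, we deduce
\[
16\pi^2h^2\le c_1\min(R^2,\rho_k)\le\min(h_0^2,NM^2/k).
\]
As $n\tau_0\le k$, Lemma~\ref{lem:assouad} applies. The model it provides belongs to $\mathcal P(R,M,B)$, because $B(\tau)\ge h$ for $\tau>\tau_0$.

{\bf 2.} Let $k_0$ minimize $\rho_k+B(k/n)^2$ over $1\le k\le n$. The null predictor $\bh_\infty$ has excess risk at most $R^2$, which settles the case $\rho^*=R^2$. Assume then that $\rho^*=\rho_{k_0}+B(k_0/n)^2<R^2$. If $k_0<8L$, the null predictor still suffices, since $R^2\le\rho_1\le k_0\rho_{k_0}\le8L\rho^*$ by Lemma~\ref{lem:rho}.

If $k_0\ge8L$, take $k=\lfloor k_0/4\rfloor\ge k_0/8$. Then $2(k+L)\le k_0$, so $\bar b(t_k)^2+R^2D(t_k)\le B(k_0/n)^2$. Lemma~\ref{lem:rho} gives $\rho_k\le8\rho_{k_0}$ and, because $\rho_{k_0}<R^2$, also $M^2/k_0\le\rho_{k_0}$. Hence $v_k\le16L\rho_{k_0}$. Statement~1 of Theorem~\ref{theo:infinity} with $\lambda=864L\rho^*/R$, together with \eqref{eq:Deltasmall}, concludes the proof. \qed

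\paragraph{Sharpness of the exponent in \eqref{eq:fast}.}
For the uniform law on the points of construction (a), $\Sigma_\infty$ equals $m^{-2/q}$ times the identity on the first $m$ coordinates. The vectors $\bb_\omega$ may be supported on these coordinates, so \eqref{eq:compat} holds with $\Gamma=m^{1+2/q}$. Suppose $\tau_0=2(k+L)/n\le1$, and apply Lemma~\ref{lem:assouad} with $h^2=mM^2/(16\pi^2n\tau_0)$ and $R$ large enough. Then $\bar b(t_k)=D(t_k)=0$. Yet for every predictor, one of these models gives an excess risk of at least $cM^2\Gamma^{q/(q+2)}/(k+L)$ with probability at least $1/4$.

\section{Proof of Proposition~\ref{prop:adapt}}\label{ap:adapt}

Since $\sum_{k\in\mathcal K}e^{-L_k}\le\delta$, with probability at least $1-3\delta$ the conclusions of Propositions~\ref{prop:residual} and~\ref{prop:transfer} hold for all $k\in\mathcal K$, with $L_k$ in place of $L$. Call $k\in\mathcal K$ \emph{good} if $\bar b(t_{k'})^2\le v_{k'}$ for all $k'\le k$ in $\mathcal K$. For a good $k$, Statement~1 of Theorem~\ref{theo:insample} and \eqref{eq:key} give
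\[
|\bh^{(k)}-\bs|_k^2\le216v_k+54v_k+2v_k=272v_k,
\]
so that $\bs\in\mathcal C_k$. The intersection of the sets up to a good $k$ is therefore nonempty, and $\bt\in\mathcal C_k$. It follows that $|\bt-\bs|_k^2\le Cv_k$ and $\|\bt-\bs\|_1\le2R$. By Proposition~\ref{prop:transfer} and \eqref{eq:Deltasmall},
\begin{equation}\label{eq:good}
\exc(\bt)\le C\{v_k+R^2D(t_k)\}\qquad\text{for every good }k .
\end{equation}

Now let $k\in\mathcal K$ not be good. The sequences $\bar b(t_k)$, $D(t_k)$ and $kv_k$ are nondecreasing. If no index is good, then
\[
\exc(\bt)\le4R^2\le4v_1\le4\bar b(t_1)^2\le4\bar b(t_k)^2 .
\]
Otherwise let $k_*<k$ be the largest good index. Then $v_{k_*}\le2v_{2k_*}\le2\bar b(t_{2k_*})^2\le2\bar b(t_k)^2$ and $D(t_{k_*})\le D(t_k)$. Applying \eqref{eq:good} at $k_*$ gives $\exc(\bt)\le C\{\bar b(t_k)^2+R^2D(t_k)\}$. The claimed bound thus holds for every $k\in\mathcal K$. \qed

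\end{document}
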